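# Phantom Frequency Bands and Spectral Identifiability for Gaussian Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency band analysis summarizes a nonstationary functional time series by the frequencies at which its demeaned spectrum jumps. That spectrum belongs to stationary processes which approximate the series and are never observed. We ask which spectra, and which bands, one Gaussian sample of length $T$ can have when the approximation constant stays bounded. Any two bounded spectra are within $O(1/T)$ in a Besov norm of order $-1$. For finitely many channels and spectra bounded below, this condition is also sufficient. Bands of width $w$ separated by jumps of size $\kappa$ have a well-defined number when $\kappa w^{3/2}T$ is large. When it is small, even white noise has four such bands. For fixed $w$ and $\kappa$, the law of the sample determines the band edges to order $1/T$. A single realization determines them, in the minimax sense, only to order $T^{-2/3}$, or $T^{-3/4}$ if the covariance operator of the sample stays bounded.

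**MSC 2020 subject classifications.** 62M15, 62G20.

**Keywords.** Frequency bands, functional time series, identifiability, local stationarity, optimal transport.

## 1. Introduction

Recordings such as the electroencephalogram (EEG) are routinely reduced to their power in a few frequency bands. The bands are usually fixed by convention, although suitable choices differ between subjects and between brain regions. Letting the data choose them presupposes that a recording has a band structure of its own.

Bruce, Tang, Hall and Krafty [4] defined a band as an interval of frequencies on which the time-varying spectrum, with its time average removed, does not depend on frequency. Bagchi and Bruce [2] developed this idea for functional data, and Sundararajan and Bruce [14] for vectors. In [2], local stationarity is defined by coupling, as in [16, 17]. Near each rescaled time $u$ the series must be close to some stationary process, and the spectrum at $u$ is the spectrum of that process.

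The approximating processes are not unique. The resulting spectrum is nevertheless unique as $T\to\infty$, under smoothness or summability conditions and for several versions of the definition [3, 5, 16]. Those results do not say how much freedom remains at a given $T$, and a banded spectrum is discontinuous in frequency. This raises a question that appears not to have been asked: *can the same sample have two different band structures, and how different can they be?*

We answer it for Gaussian samples, up to constants that depend on the bounds for the approximation error and the spectrum.

1. Two bounded spectra of one sample are at distance $O(1/T)$ in an explicit Besov norm. The converse holds for perturbations on a finite-dimensional subspace where both spectra are bounded below (Theorem 3.1). For moving-average approximations, there is a corresponding result in Wasserstein distance (Theorem 3.2).
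2. For bands of width at least $w$ with jumps at least $\kappa$, the number of bands is determined once $\kappa w^{3/2}T$ exceeds a constant. The edges are then determined to order $1/(\kappa\sqrt w\,T)$. Both statements are sharp. In particular, white noise has *phantom bands* of width of order $T^{-2/3}$ with jumps of constant size (Theorem 3.3).
3. For fixed $w$ and $\kappa$, one realization reveals less than its law determines. The optimal accuracy for the edges runs from $T^{-3/4}$ to $T^{-2/3}$, according to the bound imposed on the covariance of the sample (Theorem 3.4). By contrast, a jump of a parametric stationary Gaussian spectrum can be located to order $1/T$ [15].

Some ingredients have precedents. Priestley [12] noted that an oscillating factor can be moved between the amplitude and the carrier of an evolutionary representation. Anderes and Guinness [1] used nonstationary phases to move local spectra along optimal transport paths, and observed an asymptotic non-identifiability in their model. Lemma A.1 is a version of this device. Jointly stationary couplings of Gaussian processes lead to a Hellinger distance between spectra [8], and transport metrics for spectra were proposed in [7]. Our contributions are the matching necessary and sufficient conditions at finite $T$ and their consequences for bands.

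Section 2 defines the spectra of a sample. Section 3 states the results and describes the estimator. Section 4 evaluates the bounds for the designs used in [2], and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Spectra of a Nonstationary Functional Sample

### 2.1. Notation and Set-up

Let $H$ be a real separable Hilbert space, such as $L^2([0,1],\mathbb R)$, or $\mathbb R^d$ for curves recorded at $d$ channels. Operators act on its complexification, with operator norm $\|\cdot\|_{\mathcal L}$ and Hilbert–Schmidt norm $\|\cdot\|_{\mathcal S}$. We write
$$x\otimes y=\langle\cdot,y\rangle x,\qquad e(x)=e^{2\pi\mathrm ix},\qquad \|\xi\|_{\mathbb E}=(\mathbb E\|\xi\|^2)^{1/2}.$$
For random operators the last expression uses $\|\cdot\|_{\mathcal S}$. Frequencies lie on the circle $\mathbb T=[-1/2,1/2)$.

A *sample* is a centered Gaussian element $X=(X_1,\dots,X_T)$ of $H^T$, with covariance operator $\Sigma_T$. Scalar examples are embedded in $H$ by multiplying by a unit vector.

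### 2.2. Admissible Power Spectra and Their Bands

Let $F=\{F_{u,\omega}:u\in[0,1],\ \omega\in\mathbb T\}$ be jointly measurable, where each $F_{u,\cdot}$ is the spectral density operator of an $H$-valued stationary process. The corresponding autocovariances are $R_{u,h}=\int_{\mathbb T}e(h\omega)F_{u,\omega}\,d\omega$.

We call $F$ an **$L$-spectrum** of $X$ if, for every $u$, there is a centered stationary process $X^{(u)}$ with density $F_{u,\cdot}$, jointly Gaussian with $X$ on a possibly enlarged probability space, such that
$$\|X_t-X_t^{(u)}\|_{\mathbb E}\le L\Big(\Big|\frac tT-u\Big|+\frac1T\Big),\qquad 1\le t\le T. \tag{2.1}$$
This is the local stationarity condition of [2], with moment exponent $\rho=2$, applied to one row of the triangular array. It is a property of the law of $X$.

All our examples satisfy a stronger condition. We call $F$ a **linear $L$-spectrum** if $X$ has the law of $(X_t^{(t/T)})_{t\le T}$, where
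$$X_t^{(u)}=\sum_{j\in\mathbb Z}a_j(u)\varepsilon_{t-j}.$$
Here the $\varepsilon_t$ are independent standard Gaussian vectors with finitely or countably many coordinates, and the transfer function $A_u(\omega)=\sum_ja_j(u)e(-j\omega)$ satisfies
$$A_u(\omega)A_u(\omega)^*=F_{u,\omega},\qquad \int_{\mathbb T}\|A_u-A_{u'}\|_{\mathcal S}^2\,d\omega\le L^2|u-u'|^2. \tag{2.2}$$
This implies (2.1), as well as condition (S1) of Dahlhaus, Richter and Wu [6] with $q=2$ and $\alpha=1$.

Let $\mathbb K$ be the real Hilbert space of square-integrable functions from $[0,1]$ to the self-adjoint Hilbert–Schmidt operators. The demeaned spectrum at $\omega$ is the element
$$G_\omega:\ u\mapsto F_{u,\omega}-\int_0^1F_{u',\omega}\,du'$$
of $\mathbb K$. We write $F\in\mathcal B(M,w,\kappa)$ if $\operatorname{tr}F_{u,\omega}\le M$ and there are points $0=\omega_0<\dots<\omega_p=1/2$ with
$$G_\omega=G^{(j)}\ \text{ on }(\omega_{j-1},\omega_j),\qquad \omega_j-\omega_{j-1}\ge w,\qquad \|G^{(j+1)}-G^{(j)}\|_{\mathbb K}\ge\kappa .$$
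The points $\omega_1,\dots,\omega_{p-1}$ are the *edges*, and $p=1$ is allowed. The time average of $F$ need not be smooth in $\omega$.

**Remark 2.1.** We do not impose the cumulant conditions in Assumption 2.1 of [2]. At order two they make the autocovariances absolutely summable. Then $G_\omega$ is continuous in $\omega$, which forces $p=1$.

## 3. Identifiability Analysis

### 3.1. The Set of Spectra of a Sample

For two families $F$ and $F'$, define
$$D(F,F')=\sup_{u\in[0,1]}\ \sup_{n\ge1}\ \frac1n\Big(\sum_{|h|<n}\|R_{u,h}-R'_{u,h}\|_{\mathcal S}^2\Big)^{1/2}.$$
The inner supremum is a norm for the Besov space $B^{-1}_{2,\infty}$ in the frequency variable.

**Theorem 3.1.** *Let $F$ be an $L$-spectrum of a sample $X$.*

*(a) If $F'$ is an $L'$-spectrum of $X$, and both spectra have trace at most $M$, then*
$$T\,D(F,F')\le 9\sqrt M\,(L+L')+4M .$$

*(b) Let $\Pi$ be an orthogonal projection on $H$ of finite rank, and let $m>0$. Suppose that $F'$ is a family of spectral densities with $F'-F=\Pi(F'-F)\Pi$, and that $F,F'\ge m\Pi$ for all $(u,\omega)$. Then $F'$ is an $L'$-spectrum of $X$ with*
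$$L'=L+2m^{-1/2}\,T\,D(F,F').$$

**Remark 3.1.** Take $H=\mathbb R^d$ and $\Pi=I$. Among spectra bounded above and below, $F'$ describes $X$ with a bounded constant if and only if $D(F,F')=O(1/T)$. Neither inequality involves the dimension except through $M$ and $m$.

For linear spectra, the ambiguity consists of moving power between frequencies. For measures of equal mass on $\mathbb T$, put
$$\mathcal W(\mu,\nu)^2=\inf_\gamma\int|e(\omega)-e(\lambda)|^2\,\gamma(d\omega,d\lambda),$$
where $\gamma$ has marginals $\mu$ and $\nu$. Given a real taper with $\sum_{t=1}^Tv_t^2=1$ and $v_0=v_{T+1}=0$, put
$$\mu_F^v(d\omega)=\sum_{t=1}^Tv_t^2\operatorname{tr}F_{t/T,\omega}\,d\omega,\qquad \|\nabla v\|^2=\sum_{t=0}^T(v_{t+1}-v_t)^2 .$$
The next result needs no pointwise bound on the spectra.

**Theorem 3.2.** *(a) Let $F$ and $F'$ be linear $L$- and $L'$-spectra of a sample with $\max_t\|X_t\|_{\mathbb E}\le\sigma$. For every taper,*
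$$\mathcal W(\mu_F^v,\mu_{F'}^v)\le (L+L')/T+2\sigma\|\nabla v\| .$$

*(b) Let $f$ and $f'$ be scalar spectral densities with the same integral $\sigma^2$, and let $X$ be a stationary sample with density $f'$. Let $L^*$ be the infimum of those $L$ for which $f$, taken constant in $u$, is a linear $L$-spectrum of $X$. Then*
$$T\,\mathcal W(f,f')-2\pi\sigma\ \le\ L^*\ \le\ \frac\pi2\,T\,\mathcal W(f,f').$$

### 3.2. An Uncertainty Relation for Bands

We now specialize to banded spectra. The next theorem identifies the scale at which the band structure becomes a property of the sample.

**Theorem 3.3.** *(a) There is a universal constant $C_0$ with the following property. Let $F,F'\in\mathcal B(M,w,\kappa)$ be $L$-spectra of the same sample, and put $C_*=C_0(L\sqrt M+M)$. If $\kappa w^{3/2}T>2C_*$, then*
$$p=p'\qquad\text{and}\qquad \max_j|\omega_j-\omega_j'|\le\frac{C_*}{\kappa\sqrt w\,T}.$$

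*(b) Let $\kappa\le1/3$ and $w\le1/8$. If $\kappa w^{3/2}T\le1/8$, then a sample of independent $N(0,1)$ variables has a linear $5$-spectrum in $\mathcal B(3/2,w,\kappa)$ with four bands.*

*(c) For all $\kappa\le1/3$, $w\le1/8$ and $T$, some sample has two linear $5$-spectra in $\mathcal B(3/2,w,\kappa)$, each with three bands, whose corresponding edges differ by*
$$\min\Big\{w,\ \frac1{10\kappa\sqrt w\,T}\Big\}.$$

**Remark 3.2.** The spectrum in (b) equals $1+\sqrt2\kappa\cos2\pi u$ on $(\frac14-w,\frac14)$, equals $1-\sqrt2\kappa\cos2\pi u$ on $(\frac14,\frac14+w)$, and equals $1$ on the rest of $(0,\frac12)$. The sample is exactly white noise, so the flat spectrum describes it too. For fixed $\kappa$, each phantom band can contain of order $T^{1/3}$ Fourier frequencies. These bands shrink as $T$ grows, in agreement with asymptotic uniqueness.

### 3.3. Recovery from a Single Realization

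Now fix $L,M,w,\kappa$. By Theorem 3.3, the law of $X$ determines the edges to order $1/T$. To measure what is visible in one realization, let $\Lambda\in[1,\infty]$. Let $\mathcal P_T(\Lambda)$ consist of all pairs $(X,F)$ such that $F\in\mathcal B(M,w,\kappa)$ is an $L$-spectrum of $X$ and $\|\Sigma_T\|_{\mathcal L}\le M\Lambda$. The choice $\Lambda=\infty$ imposes no additional condition on dependence. Put
$$\Lambda_*=\min(\Lambda,T^{1/3}),\qquad r_T=\Lambda_*^{1/4}T^{-3/4}.$$

We use the local periodogram of [2] with a single sine taper [13]. Let
$$N=\lfloor(\Lambda_*T)^{1/2}\rfloor,\qquad B=\lfloor T/N\rfloor,\qquad v_t=\sqrt{\frac2{N+1}}\,\sin\frac{\pi t}{N+1}.$$
For $b=1,\dots,B$ and $u\in U_b=[(b-1)/B,b/B)$, set
$$\widetilde X_b(\omega)=\sum_{t=1}^Nv_tX_{(b-1)N+t}\,e(-t\omega),\qquad \widehat F_{u,\omega}=\widetilde X_b(\omega)\otimes\widetilde X_b(\omega).$$
Let $\widehat G_\omega\in\mathbb K$ be the demeaned version of $\widehat F_{\cdot,\omega}$.

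**Algorithm 1 (two-stage edge search).**

1. Put $q=\lceil4/w\rceil$, $a=1/(2q)$ and $I_i=[(i-1)a,ia)$. Compute $\widehat g_i=a^{-1}\int_{I_i}\widehat G_\omega\,d\omega$ for $1\le i\le q$.
2. Flag $i\in\{2,\dots,q-2\}$ if $\|\widehat g_{i+1}-\widehat g_{i-1}\|_{\mathbb K}>\kappa/2$. Let $\widehat p-1$ be the number of maximal runs of flagged indices.
3. If the $j$th run starts at $l$, put $\widehat J=\widehat g_{l+2}-\widehat g_{l-1}$ and $\bar g=(\widehat g_{l+2}+\widehat g_{l-1})/2$. Let $\widehat\omega_j$ be the smallest minimizer over $\theta\in[(l-1)a,(l+1)a]$ of
$$\int_{(l-1)a}^{\theta}\langle\widehat G_\omega-\bar g,\widehat J\rangle_{\mathbb K}\,d\omega .$$

**Theorem 3.4.** *(a) For every $\alpha>0$ there are $C$ and $T_0$, depending only on $\alpha,L,M,w,\kappa$, such that for all $T\ge T_0$, all $\Lambda$ and all $(X,F)\in\mathcal P_T(\Lambda)$,*
$$\mathbb P\big(\widehat p=p\ \text{ and }\ |\widehat\omega_j-\omega_j|\le Cr_T\text{ for }1\le j<p\big)\ge1-\alpha .$$

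*(b) Let $L\ge5$, $M\ge5$, $w\le1/5$, $\kappa\le1/3$ and $T\ge225$. For every $\Lambda$ and every estimator $\widetilde\omega$, there is a pair $(X,F)\in\mathcal P_T(\Lambda)$, with $F$ a linear $5$-spectrum having two bands, such that*
$$\mathbb P\big(|\widetilde\omega-\omega_1|\ge r_T/12\big)\ge3/8 .$$

**Remark 3.3.** The rate is $T^{-2/3}$ for $\Lambda=\infty$ and $T^{-3/4}$ for bounded $\Lambda$. In the latter case $B$ has order $T^{1/2}$, which is the number of blocks recommended in [2]. For $\Lambda=1$, the samples used in (b) also satisfy $|\operatorname{Cov}(X_t,X_s)|\le2/|t-s|$. Thus requiring the covariance decay of a spectral jump does not restore the rate $1/T$.

## 4. Finite Sample Properties

The examples have explicit constants, so they can be evaluated without simulation. The value $L=5$ is moderate by the standards of [2]. Indeed, (2.2) implies
$$L^2\ge\int_0^1\!\!\int_{\mathbb T}\big(\partial_u\sqrt{\operatorname{tr}F_{u,\omega}}\big)^2d\omega\,du .$$
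For the sinusoidal simulation setting of [2], scaled to unit average variance, the right side equals $(2-\sqrt3)\{0.7(8\pi)^2+0.3(16\pi)^2\}/8>40$. Every linear representation of that setting therefore has $L>6$.

The EEG series in [2] has $T=7680$ observations at 32 Hz. Take $\kappa=1/3$ in Theorem 3.3(b). White noise of this length then has two adjacent phantom bands whose power oscillates by $\pm47\%$ in opposite phase. Each is about ten Fourier frequencies, or $0.04$ Hz, wide.

For the same design, $T^{-1}$, $T^{-3/4}$ and $T^{-2/3}$ correspond to about $0.004$, $0.04$ and $0.08$ Hz. The narrowest band reported in [2] is $2.2$ Hz wide, far above these scales. The phenomenon matters for finer partitions, shorter recordings and precise comparisons of edges between subjects.

## 5. Discussion

Under the coupling definition, a Gaussian sample determines a neighborhood of spectra. This neighborhood allows power to move by about $1/T$ in root mean square. A band of width $w$ holds only a fraction of order $w$ of the power, so it can move by $1/(T\sqrt w)$. That displacement equals the width of the band when $w$ has order $T^{-2/3}$.

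Our examples use two-sided filters that are Lipschitz in time in the mean-square sense (2.2). They do not satisfy a Lipschitz bound that is uniform in both frequency and $T$, and the lower bounds make no claim about that smaller class. A claim of accuracy $1/T$ for band edges needs some additional assumption of this kind.

Several matters remain open. The converse in Theorem 3.1 is proved only for perturbations of finite rank. The constants are not optimized, and Algorithm 1 uses the bounds $w$, $\kappa$ and $\Lambda$. Non-Gaussian samples are not treated.

## Appendix: Technical Details

### A.1. Phase Ramps and Properties of the Tapered Periodogram

**Lemma A.1.** *Let $f\ge0$ be even and integrable on $\mathbb T$, and let $\lambda$ be odd, bounded and measurable. Put*
$$A_u(\omega)=\sqrt{f(\omega)}\;e\big(uT(\lambda(\omega)-\omega)\big).$$
*The associated processes $Y^{(u)}$ are real and have spectral density $f$, and*
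$$\int_{\mathbb T}|\partial_uA_u|^2d\omega=\ell^2:=4\pi^2T^2\int_{\mathbb T}(\lambda(\omega)-\omega)^2f(\omega)\,d\omega .$$
*The sample $Y_t=Y_t^{(t/T)}$ is stationary, and its spectral measure is the image of $f\,d\omega$ under $\lambda$.*

*Proof.* We have $A_u(-\omega)=\overline{A_u(\omega)}$ and $|A_u|^2=f$, and the formula for $\ell$ follows by differentiation. Finally,
$$\mathbb EY_tY_s=\int e((t-s)\omega)A_{t/T}\overline{A_{s/T}}\,d\omega=\int e\big((t-s)\lambda(\omega)\big)f(\omega)\,d\omega.\qquad\square$$

Since $\partial_uA_u$ is an imaginary multiple of $A_u$, every real differentiable function $\beta$ satisfies
$$\int|\partial_u(\beta(u)A_u)|^2d\omega=\beta'(u)^2\int f\,d\omega+\beta(u)^2\ell^2. \tag{A.1}$$

Next let $v$ be the sine taper of length $N$. Put $\widehat v(\omega)=\sum_tv_te(-t\omega)$ and $W=|\widehat v|^2$, an even probability density on $\mathbb T$. Define $s(x)=\int_0^xW$ and $S(x)=\int_0^xs$.

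**Lemma A.2.** *We have $\|\nabla v\|\le\pi/N$, $\int_{\mathbb T}x^2W(x)\,dx\le N^{-2}$, and $S(x)\ge\frac1{32}\min(Nx^2,|x|)$ for $|x|\le1/2$.*

*Proof.* The taper is the first Dirichlet eigenvector of the second difference operator, so $\|\nabla v\|=2\sin\frac{\pi}{2(N+1)}$. The second claim follows from $\int|1-e(x)|^2W=\|\nabla v\|^2$ and $|1-e(x)|\ge4|x|$.

For $|x|\le1/(4N)$,
$$|\widehat v(x)|\ge\sum_tv_t\cos\Big(2\pi x\Big(t-\frac{N+1}2\Big)\Big)\ge\frac{1}{\sqrt2\,\max_tv_t}\ge\frac{\sqrt N}2 .$$
Hence $s(x)\ge\min(Nx/4,1/16)$ for $x\ge0$. Now use $S(x)\ge\frac{|x|}2s(|x|/2)$. $\square$

In the setting of Section 3.3, put $\epsilon=\Lambda_*^{3/4}T^{-1/4}\le1$. The definitions give
$$N^{3/2}/T\le\epsilon,\qquad N^{-1/2}\le2\epsilon,\qquad \Lambda_*/B\le2\epsilon^2,\qquad \epsilon/N\le2r_T. \tag{A.2}$$

**Lemma A.3.** *Let $(X,F)\in\mathcal P_T(\Lambda)$ and $\zeta_\omega=\widehat G_\omega-(W*G)_\omega$. With $C$ depending only on $L$ and $M$:*

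*(i) $\|\zeta_\omega\|_{\mathbb E}\le C$ for every $\omega$.*

*(ii) $\big\|\int_I\zeta_\omega\,d\omega\big\|_{\mathbb E}\le C\sqrt{|I|/N}$ for every interval $I\subset\mathbb T$.*

*(iii) $\|\langle\zeta_\omega,\Phi\rangle_{\mathbb K}\|_{\mathbb E}\le C\epsilon\|\Phi\|_{\mathbb K}$ for every $\omega$ and every nonrandom $\Phi\in\mathbb K$ with $\int_0^1\Phi\,du=0$.*

*Proof.* Demeaning is an orthogonal projection in $\mathbb K$. For (i) and (ii), it therefore suffices to prove the same bounds for $\widehat F_{u,\omega}-(W*F_u)_\omega$ at each fixed $u$.

Fix $u\in U_b$ and put $Y_t=X^{(u)}_{(b-1)N+t}$. Since $(b-1)N\le uT\le(b+1)N$, condition (2.1) gives $\|X_{(b-1)N+t}-Y_t\|_{\mathbb E}\le2LN/T$ for $1\le t\le N$. Let $\widetilde Y$ be the tapered transform of $Y$, and let $V=\widetilde X_b-\widetilde Y$. Cauchy–Schwarz, Parseval's identity and (A.2) give
$$\|V(\omega)\|_{\mathbb E}\le2L\epsilon,\qquad \int_{\mathbb T}\|V(\omega)\|_{\mathbb E}^2\,d\omega\le\frac{4L^2N^2}{T^2}\le\frac{4L^2}N. \tag{A.3}$$
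Moreover $\mathbb E\,\widetilde Y(\omega)\otimes\widetilde Y(\omega)=(W*F_u)_\omega$, whose trace is at most $M$. Centered Gaussian elements satisfy $\mathbb E\|\xi\|^4\le3\|\xi\|_{\mathbb E}^4$. This proves (i), and also
$$\big\|\widehat F_{u,\omega}-\widetilde Y(\omega)\otimes\widetilde Y(\omega)\big\|_{\mathbb E}\le C\|V(\omega)\|_{\mathbb E}. \tag{A.4}$$

By (A.3), the integral of the right side over $I$ is at most $C\sqrt{|I|/N}$. For (ii) it remains to bound the variance of $\int_I\widetilde Y\otimes\widetilde Y$. Put $\Omega(\omega,\omega')=\mathbb E\,\widetilde Y(\omega)\otimes\widetilde Y(\omega')$. By Isserlis' formula, this variance is at most
$$\int_I\int_{\mathbb T}\big(|\operatorname{tr}\Omega(\omega,\omega')|^2+\|\Omega(\omega,-\omega')\|_{\mathcal S}^2\big)\,d\omega'\,d\omega .$$
We have
$$\Omega(\omega,\omega')=\sum_tv_te(t\omega')\int_{\mathbb T}\widehat v(\omega-x)F_{u,x}\,e(-tx)\,dx .$$
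Apply Parseval's identity in $\omega'$, use $v_t^2\le2/N$, and apply Bessel's inequality in $x$. Each of the two terms then has $\omega'$-integral at most $2M^2/N$. This proves (ii).

If $\Lambda\ge T^{1/3}$, then $\epsilon=1$ and (iii) follows from (i). Otherwise let $\|\Phi\|_{\mathbb K}=1$. By (A.3) and (A.4), the mean of $\langle\zeta_\omega,\Phi\rangle$ is at most $C\epsilon$ in absolute value. Up to an additive constant, this variable equals
$$\sum_b\langle\Phi_b\widetilde X_b(\omega),\widetilde X_b(\omega)\rangle,\qquad \Phi_b=\int_{U_b}\Phi\,du,\qquad \sum_b\|\Phi_b\|_{\mathcal S}^2\le\frac1B .$$
The real-linear map $X\mapsto(\widetilde X_b(\omega))_b$ is a contraction, so its image has covariance norm at most $M\Lambda$. The Gaussian Poincaré inequality bounds the variance by
$$4M\Lambda\sum_b\mathbb E\|\Phi_b\widetilde X_b(\omega)\|^2\le C\Lambda/B\le 2C\epsilon^2.\qquad\square$$

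### A.2. Proof of Results in Section 3

#### Proof of Theorem 3.1

Fix $u$, and write $\Delta_h=R'_{u,h}-R_{u,h}$ and $D=D(F,F')$.

(a) Realize the two approximating processes $Y$ and $Y'$ on one space, conditionally independent given $X$. The map $(c_s)\mapsto\sum_s\langle c_s,Y_s\rangle$ from $\ell^2(H)$ to $L^2(\mathbb P)$ has norm at most $\sqrt M$. Applying its adjoint to each coordinate of a random element $\xi$ gives
$$\sum_s\|\mathbb E\,\xi\otimes Y_s\|_{\mathcal S}^2\le M\|\xi\|_{\mathbb E}^2, \tag{A.5}$$
and the same holds for $Y'$.

Let $2n\le T$. Choose a set $I$ of $2n$ consecutive integers in $\{1,\dots,T\}$, all within $2n$ of $uT$. For $t\in I$, the difference $V_t=Y'_t-Y_t$ satisfies $\|V_t\|_{\mathbb E}\le3n(L+L')/T$. Also
$$\Delta_{t-s}=\mathbb E\,V_t\otimes Y'_s+\mathbb E\,Y_t\otimes V_s .$$
Each lag $|h|<n$ occurs at least $n$ times in $I\times I$. Hence (A.5) yields
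$$n\sum_{|h|<n}\|\Delta_h\|_{\mathcal S}^2\le\sum_{s,t\in I}\|\Delta_{t-s}\|_{\mathcal S}^2\le4M\sum_{t\in I}\|V_t\|_{\mathbb E}^2\le\frac{72Mn^3(L+L')^2}{T^2}.$$
If $2n>T$, Parseval's identity gives $n^{-1}(\sum_h\|\Delta_h\|_{\mathcal S}^2)^{1/2}\le2M/n\le4M/T$. The two bounds prove (a).

(b) Let $Y=(X^{(u)}_t)_{t=1}^T$. Write $(\Pi Y_t)_t$ as its conditional expectation given $((I-\Pi)Y_t)_t$ plus a residual $U$. This residual is finite-dimensional, Gaussian and independent of the conditioning variables. Its covariance matrix $\mathbf S$ satisfies
$$x^\top\mathbf Sx=\inf\big\{\operatorname{Var}\langle x+y,Y\rangle:\ y_1,\dots,y_T\in\ker\Pi\big\}\ge m\|x\|^2 .$$
Let $\boldsymbol\Delta=(\Delta_{t-s})_{t,s\le T}$. Passing from $F$ to $F'$ adds $x^\top\boldsymbol\Delta x$ to each variance in this infimum. Since $F'\ge m\Pi$, we also have $\mathbf S+\boldsymbol\Delta\ge mI$. Thus $\mathbf S+\theta\boldsymbol\Delta\ge mI$ for $0\le\theta\le1$.

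We charge each change of covariance to the time point farther from $uT$. Order the times by increasing $|t-uT|$, breaking ties arbitrarily, and define the block matrix
$$\Theta_{ts}=\begin{cases}\Delta_{t-s}&\text{if $s$ precedes $t$},\\ \Delta_0/2&\text{if }s=t,\\ 0&\text{otherwise.}\end{cases}$$
Then $\Theta+\Theta^\top=\boldsymbol\Delta$. If $s$ precedes $t$, then $|t-s|\le2|t-uT|$. Hence the $t$th block row satisfies $\|\Theta_{t\cdot}\|_{\mathcal S}\le(2|t-uT|+1)D$.

In the spirit of Moser's deformation method [11], solve
$$\dot\Gamma(\theta)=\Theta\,(\Gamma(\theta)^\top)^{-1},\qquad\Gamma(0)=\mathbf S^{1/2}.$$
Along the solution, $\Gamma\Gamma^\top$ has derivative $\Theta+\Theta^\top$, so it equals $\mathbf S+\theta\boldsymbol\Delta$. Therefore $\Gamma$ stays bounded, $\|\Gamma^{-1}\|_{\mathcal L}\le m^{-1/2}$, and the solution exists on $[0,1]$.

Put $U'=\Gamma(1)\mathbf S^{-1/2}U$ and $Y'=Y-U+U'$. Since $Y-U$ is independent of $U$, the vector $Y'$ has autocovariances $R'_{u,h}$. Furthermore,
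$$\|Y'_t-Y_t\|_{\mathbb E}=\big\|(\Gamma(1)-\Gamma(0))_{t\cdot}\big\|_{\mathcal S}\le\frac{\|\Theta_{t\cdot}\|_{\mathcal S}}{\sqrt m}\le\frac{2TD}{\sqrt m}\Big(\Big|\frac tT-u\Big|+\frac1T\Big).$$
Extend $Y'$ to a stationary process on $\mathbb Z$ with density $F'_{u,\cdot}$ by sampling from the Gaussian conditional law. The triangle inequality gives (2.1) with constant $L'$. $\square$

#### Proof of Theorem 3.2

(a) We build a coupling from squared matrix coefficients, as in the proof of the Hoffman–Wielandt inequality [9]. Abbreviate $A_{t/T}$ to $A^t$, and put
$$\gamma(\omega,\lambda)=\Big\|\sum_{t=1}^Tv_tA^t(\omega)\,e(t(\omega-\lambda))\Big\|_{\mathcal S}^2 .$$
Its integral in $\lambda$ is the density of $\mu_F^v$. Its integral in $\omega$ is
$$\nu(\lambda)=\mathbb E\Big\|\sum_tv_tX_te(-t\lambda)\Big\|^2,$$
which depends only on the law of $X$.

Set $A^0=A^1$ and $A^{T+1}=A^T$. Parseval's identity in $\lambda$ gives
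$$\iint|e(\omega)-e(\lambda)|^2\gamma\,d\omega\,d\lambda=\sum_{t=0}^T\int\big\|v_{t+1}(A^{t+1}-A^t)+(v_{t+1}-v_t)A^t\big\|_{\mathcal S}^2\,d\omega .$$
Since $\int\|A^t\|_{\mathcal S}^2\,d\omega=\|X_t\|_{\mathbb E}^2$, Minkowski's inequality yields $\mathcal W(\mu_F^v,\nu)\le L/T+\sigma\|\nabla v\|$. The same argument applies to $F'$, and the triangle inequality proves (a).

(b) The density $f'$ is a linear $0$-spectrum of $X$. The lower bound follows from (a) with the sine taper of length $T$.

For the upper bound, let $\lambda$ be the odd extension of the increasing map that sends $f\,d\omega$ to $f'\,d\omega$ on $[0,1/2]$. This map minimizes the quadratic transport cost on that interval. Since $|e(x)-e(y)|\ge4\big||x|-|y|\big|$ on $\mathbb T$, we obtain
$$\int_{\mathbb T}(\lambda(\omega)-\omega)^2f\,d\omega\le\mathcal W(f,f')^2/16 .$$
Now apply Lemma A.1. $\square$

#### Proof of Theorem 3.3

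(a) Here $C$ denotes universal constants. Let $D=D(F,F')$, and let $c_h$ be the Fourier coefficients of $\omega\mapsto G_\omega-G'_\omega$ in the complexification of $\mathbb K$. Demeaning is a contraction, so $\sum_{|h|<n}\|c_h\|^2\le n^2D^2$ for all $n$.

Put $n_0=\lceil1/w\rceil$. For a smooth function $\psi$ on $\mathbb T$, split its Fourier series into the ranges $|h|<n_0$ and $2^kn_0\le|h|<2^{k+1}n_0$, $k\ge0$. Cauchy–Schwarz on each range gives
$$\Big\|\int\psi\,(G-G')\Big\|_{\mathbb K}\le n_0D\|\psi\|_2+\sum_{k\ge0}\frac{2^{k+1}n_0D\,\|\psi''\|_2}{(2\pi2^kn_0)^2}\le CD\Big(\frac{\|\psi\|_2}w+w\|\psi''\|_2\Big). \tag{A.6}$$

Fix an edge $\omega_j$ of $F$, with jump $J=G^{(j+1)}-G^{(j)}$. The interval $(\omega_j-w/2,\omega_j+w/2)$ contains no other edge of $F$ and at most one edge of $F'$. If it contains one, call it $\omega_j+\delta$. Otherwise put $\delta=w/2$.

Take a fixed smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and let
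$$\chi(\omega)=(\omega-\omega_j-\delta)\,\varphi\big((\omega-\omega_j)/w\big).$$
This function vanishes at every edge of $F'$. Integration by parts therefore gives $\int\chi'(G-G')=-\chi(\omega_j)J=\delta J$. Since $\|\chi'\|_2\le Cw^{1/2}$ and $\|\chi'''\|_2\le Cw^{-3/2}$, (A.6) and Theorem 3.1(a) imply, for a suitable $C_0$,
$$\kappa|\delta|\le CDw^{-1/2}\le C_*/(T\sqrt w).$$

If $\kappa w^{3/2}T>2C_*$, then $|\delta|<w/2$, so the interval does contain an edge of $F'$. The intervals for different $j$ are disjoint, which gives an increasing injection from the edges of $F$ to those of $F'$. By symmetry $p=p'$, and (a) follows.

(b), (c) Let $\psi_0$ and $\psi_1$ be even functions with the same integral and with absolute value at most $1/2$. Put $\Psi(\omega)=\int_0^\omega(\psi_1-\psi_0)$. Let $Y^+$ and $Y^-$ be independent stationary Gaussian processes with densities $1+\psi_0$ and $1-\psi_0$, and set
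$$X_t=\cos(\pi t/T)\,Y_t^++\sin(\pi t/T)\,Y_t^- .$$

Define odd maps $\lambda^\pm$ by $\int_0^{\lambda^\pm(\omega)}(1\pm\psi_0)=\int_0^\omega(1\pm\psi_1)$. Then $|\lambda^\pm(\omega)-\omega|\le2|\Psi(\omega)|$. Lemma A.1 with $f=1\pm\psi_1$ represents $Y^\pm$ by transfer functions $A_u^\pm$ with
$$\ell^2\le48\pi^2T^2\int_0^{1/2}\Psi^2 .$$
The transfer function $(\cos(\pi u)A_u^+,\ \sin(\pi u)A_u^-)$ then represents $X$, with spectrum $1+\cos(2\pi u)\psi_1(\omega)$. Suppose that
$$T^2\int_0^{1/2}\Psi^2\le\frac1{48}. \tag{A.7}$$
By (A.1), the squared Lipschitz constant is at most $\frac32\pi^2+\pi^2<25$. The same construction with $\psi_1$ replaced by $\psi_0$ shows that $1+\cos(2\pi u)\psi_0(\omega)$ is also a linear $5$-spectrum of $X$.

A jump of size $\sqrt2\kappa<1/2$ in $\psi_i$ produces a jump of norm $\kappa$ in $\mathbb K$. For (b), take $\psi_0=0$, so that the $X_t$ are independent $N(0,1)$ variables. On $[0,1/2]$ take
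$$\psi_1=\sqrt2\kappa\big(1_{[1/4-w,\,1/4)}-1_{[1/4,\,1/4+w)}\big).$$
Then $\int_0^{1/2}\Psi^2=4\kappa^2w^3/3$, and (A.7) holds.

For (c), take $\psi_0=\sqrt2\kappa\,1_{[1/8,\,1/8+w)}$ on $[0,1/2]$. Let $\psi_1$ be its translate to the right by the stated amount $\delta$. Then $|\Psi|\le\sqrt2\kappa\delta$ and $\int_0^{1/2}|\Psi|=\sqrt2\kappa\delta w$. Thus $\int_0^{1/2}\Psi^2\le2\kappa^2\delta^2w\le1/(50T^2)$, and (A.7) holds again. In both cases all bands have width at least $w$, because $w\le1/8$. $\square$

#### Proof of Theorem 3.4

(a) All $O_p$ statements are uniform over $\Lambda$ and $\mathcal P_T(\Lambda)$. Norms and inner products are those of $\mathbb K$.

*Number of bands.* Let $g_i=a^{-1}\int_{I_i}G_\omega\,d\omega$. Since $\|G_\omega\|\le M$, Lemma A.2 gives
$$\Big\|\int_{I_i}(W*G-G)\Big\|\le2M\int|x|W(x)\,dx\le2M/N .$$
Together with Lemma A.3(ii), this yields $\max_i\|\widehat g_i-g_i\|=O_p(N^{-1/2})$. With probability tending to one, the maximum is below $\kappa/4$. We work on that event.

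Since $a\le w/8$, the cells containing different edges have indices at least eight apart, all in $\{9,\dots,q-7\}$. Each such index is flagged, and every flagged index is within one of such an index. Hence $\widehat p=p$.

For the $j$th run, $\omega_j\in I_l\cup I_{l+1}$, while $I_{l-1}$ and $I_{l+2}$ lie in the two adjacent bands. With $J=G^{(j+1)}-G^{(j)}$ and $\bar G=(G^{(j+1)}+G^{(j)})/2$, we get
$$\|\widehat J-J\|+\|\bar g-\bar G\|=O_p(N^{-1/2}). \tag{A.8}$$
In particular, $\langle J,\widehat J\rangle\ge\kappa^2/2$ and $\|\widehat J\|\le3M$ with probability tending to one.

*Basic inequality.* The window $W$ is even and has mass $O(N^{-2})$ outside $[-w/2,w/2]$. Therefore
$$(W*G)_{\omega_j+x}=\bar G+s(x)J+O(N^{-2}),\qquad|x|\le w/4 .$$
Put $Z(x)=\int_0^x\zeta_{\omega_j+y}\,dy$ and $\widehat x=\widehat\omega_j-\omega_j$, so that $|\widehat x|\le w/4$. The criterion at $\omega_j+x$, minus its value at $\omega_j$, equals
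$$S(x)\langle J,\widehat J\rangle+\langle Z(x),\widehat J\rangle+O_p(N^{-1/2})|x|,$$
uniformly in $x$. This is nonpositive at $\widehat x$. By Lemma A.2, whenever $\widehat x\ne0$,
$$\frac{\kappa^2}{64}\min(N|\widehat x|,1)\le\frac{|\langle Z(\widehat x),\widehat J\rangle|}{|\widehat x|}+O_p(N^{-1/2}). \tag{A.9}$$

*Localization to order $1/N$.* Let $x_k=k^2/N$ for $k\ge1$. For $x_k\le x\le\min(x_{k+1},w/4)$,
$$\frac{\|Z(x)\|}{x}\le\frac1{x_k}\Big(\|Z(x_k)\|+\int_{x_k}^{x_{k+1}}\|\zeta_{\omega_j+y}\|\,dy\Big).$$
By Lemma A.3(i) and (ii), the right side has second moment at most $C/k^2$. Negative $x$ are treated in the same way. Summing over $k\ge k_0$ gives
$$\mathbb E\sup_{k_0^2/N\le|x|\le w/4}\frac{\|Z(x)\|^2}{x^2}\le\frac C{k_0}.$$
Comparison with (A.9) shows that $N\widehat x=O_p(1)$.

*Localization to order $\epsilon/N$.* Define the increasing random function
$$\Xi(r)=\int_{-r}^r\Big(|\langle\zeta_{\omega_j+y},J\rangle|+N^{-1/2}\|\zeta_{\omega_j+y}\|\Big)dy .$$
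Lemma A.3 and (A.2) give $\mathbb E\,\Xi(r)\le C\epsilon r$. By (A.8), $|\langle Z(x),\widehat J\rangle|\le O_p(1)\,\Xi(|x|)$ uniformly in $x$. Multiplying (A.9) by $\max(N|\widehat x|,1)=O_p(1)$, we obtain
$$N|\widehat x|\le O_p(1)\big(\Xi(|\widehat x|)/|\widehat x|+\epsilon\big).$$
On the event $|\widehat x|\ge z\epsilon/N$, this implies
$$1\le O_p(1)\Big(\sup_{r\ge z\epsilon/N}\frac{\Xi(r)}{Nr^2}+\frac1z\Big),$$
where the $O_p(1)$ factor does not depend on $z$. Splitting into dyadic ranges of $r$ shows that the supremum has expectation at most $C/z$. Hence $\widehat x=O_p(\epsilon/N)=O_p(r_T)$. There are at most $1/(2w)$ edges, so (a) follows.

(b) We collect the power near the edge into spectral lines at common locations. Put
$$\eta=\frac{\Lambda_*}{2T},\qquad n=\big\lfloor(T/\Lambda_*^3)^{1/2}\big\rfloor\ge1,\qquad \eta_0=\eta,\qquad \eta_1=\eta\Big(1+\frac1{2\sqrt n}\Big).$$
Let $\theta_i=1/4+n\eta_i$ for $i=0,1$. Then $\theta_i\le\frac14+\frac34T^{-1/2}\le0.3$, and
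$$\theta_1-\theta_0=\frac{\sqrt n\,\eta}2\ge\frac{r_T}{4\sqrt2}>\frac{r_T}6 .$$

Apply Lemma A.1 with $f=1_{[-\theta_i,\theta_i]}$ and the following odd map $\lambda$. For $1\le k\le n$, it sends the interval $[\frac14+(k-1)\eta_i,\frac14+k\eta_i)$ to the point $y_k=\frac14+k\eta$. Elsewhere on $[0,1/2)$ it is the identity. Displacements are at most $\sqrt n\,\eta$ and occur on a subset of $\mathbb T$ of measure at most $3n\eta$. Thus
$$\ell^2\le12\pi^2T^2n^2\eta^3\le\tfrac32\pi^2 .$$
The resulting stationary sample has the law of
$$Y_t=Y_t^\circ+\sqrt{2\eta_i}\sum_{k=1}^n\big(\xi_k\cos2\pi ty_k+\xi_k'\sin2\pi ty_k\big),$$
where $Y^\circ$ has density $1_{[-1/4,1/4]}$ and the $\xi_k,\xi'_k$ are standard normal, all independent.

Let $X_t=\varepsilon_t'+\cos(\pi t/T)Y_t$, with $\varepsilon'$ an independent standard white noise, and call its law $P_i$. By (A.1), $X$ has the linear $5$-spectrum
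$$1+\cos^2(\pi u)\,1\{|\omega|\le\theta_i\}.$$
Its only edge is $\theta_i$, its jump has norm $8^{-1/2}>1/3$, and both bands have width at least $1/5$.

The large sieve inequality [10] states that
$$\sum_y\Big|\sum_{t=1}^Tc_te(ty)\Big|^2\le(T+\eta^{-1})\sum_{t=1}^T|c_t|^2$$
when the points $y$ are $\eta$-separated modulo one. Applied to the points $\pm y_k$, it gives
$$\|\Sigma_T\|_{\mathcal L}\le2+\eta_i(T+\eta^{-1})\le5\Lambda .$$
Both pairs therefore belong to $\mathcal P_T(\Lambda)$.

The two constructions differ only in the variance of $2n$ independent normal variables, by the factor $1+x$ with $x=1/(2\sqrt n)$. Hence
$$\mathrm{KL}(P_1,P_0)\le n\{x-\log(1+x)\}\le1/8 .$$
By Pinsker's inequality the total variation distance is at most $1/4$. The events $\{|\widetilde\omega-\theta_i|<r_T/12\}$ are disjoint, so the two error probabilities sum to at least $3/4$. This proves (b).

Finally, let $\Lambda=1$ and $0<|h|<T$, so that $|h|\eta\le1/2$. Summing the geometric series gives
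$$|\operatorname{Cov}(X_{t+h},X_t)|\le\frac1{\pi|h|}+\frac{3\eta}{|\sin\pi h\eta|}\le\frac2{|h|},$$
as claimed in Remark 3.3. $\square$
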